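# A Short Proof of Rice's Theorem on Bandwidth Choice for Differentiation

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Rice's theorem on the bandwidth chosen by unbiased risk estimation for a tapered Fourier series estimate of the $r$th derivative. For a smooth periodic function observed at equally spaced points, a smooth kernel, and a search interval of the optimal order, the chosen bandwidth is asymptotically normal about the minimizer of the risk. The proof rests on the convexity of the risk and a variance calculation, and the independent errors need only have a common variance and bounded fourth moments.

AMS subject classification: primary 62G05.

Key words and phrases: bandwidth choice, derivative estimation, unbiased risk estimate, asymptotic normality.

## 1. Introduction

A bandwidth computed from the data is a random variable, and one would like to know how far it falls from the bandwidth it is meant to estimate. For regression, limit distributions were found by Rice [7], Härdle, Hall, and Marron [5], and Chiu [2]; Benhenni, Girard, and Louhichi [1] allow martingale difference errors. For differentiation the result is due to Rice [8]. He considered a tapered Fourier series estimate $f_n^{(r)}(x;\lambda)$ of the $r$th derivative of a periodic function, with risk

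$$MISE_n(\lambda)=E\int_0^1[f^{(r)}(x)-f_n^{(r)}(x;\lambda)]^2\,dx. \tag{1.1}$$

Let $q=1/(2r+5)$, let $\lambda_n^*$ be the optimal bandwidth, and let $\lambda_n$ minimize an estimate of the risk over an interval of bandwidths of order $n^q$. The main result of [8], its Theorem 2, is that under smoothness and moment conditions $n^{-q/2}(\lambda_n-\lambda_n^*)$ has a normal limit.

The proof in [8] establishes two uniform bounds, one for the error of the risk estimate and one for its second derivative. These are obtained by splitting the frequencies, summing by parts, and applying the Rademacher–Menshov maximal inequality. A central limit theorem that assumes moments of all orders is then taken from [7]. In [5], uniformity is obtained from moments of high order.

Neither of the two uniform bounds is needed. The risk is eventually strongly convex on the whole search interval, so the first-order condition locates $\lambda_n$ without a preliminary consistency theorem. The second derivative of the error then has to be controlled only in $L_2$, and its expected squared $L_2$ norm is an integral of variances. Finally, the error is a quadratic form with a circulant matrix. All rows of such a matrix have the same length, which makes the reduction to normal errors a matter of a few lines. The only central limit theorem we quote is Lyapunov's.

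The tools are standard, and our contribution is the shorter route. The Fourier representation and the linearization of the estimating equation come from [7, 8]. Controlling a process by the $L_2$ norm of its derivative is the one-dimensional Sobolev inequality. The reduction to normal errors is Lindeberg's replacement method, applied to multilinear forms by Rotar' [9] and by Mossel, O'Donnell, and Oleszkiewicz [6]. General central limit theorems for quadratic forms and weighted periodogram sums are given by de Jong [3] and Giraitis and Koul [4]; we do not use them.

Section 2 defines the risk estimate and lists the assumptions, and Section 3 rescales the problem. Section 4 proves the limit theorem and, as by-products, the uniform approximation and consistency results of [8]. Section 5 discusses an unknown error variance and the choice of centering.

## 2. Risk Estimation

Fix an integer $r\ge0$ and suppose that

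$$y_j=f(j/n)+e_j,\qquad j=0,\ldots,n-1. \tag{2.1}$$

Let $f_k$ be the Fourier coefficients of $f$, and let $W(t)=\int w(x)e^{-2\pi itx}dx$ be the Fourier transform of a kernel $w$. We assume the following throughout.

- **(A1)** The $e_j$ are independent, with mean 0, variance $\sigma^2>0$, and uniformly bounded fourth moments.
- **(A2)** $f$ is real, continuous, nonconstant, and of period 1, and $f^{(r+2)}\in L_2$. That is, $p_k=k^{2r+4}|f_k|^2$ has a finite positive sum $S$ over $k\in\mathbb Z$.
- **(A3)** $w$ is an even probability density that vanishes outside $[-\frac12,\frac12]$ and has $2r+1$ continuous derivatives on $\mathbb R$.

For the limit theorem we add

- **(A4)** $W''(t)=O(|t|^{-2r-3})$ as $|t|\to\infty$.

These conditions follow from those of [8]. Conditions (A1) and (A2) are contained in the standing assumptions of its Section 3, and (A3) in the hypotheses of its Theorem 1. Its Theorem 2 also requires the Fourier transform of $(x^2w)^{(2r+3)}$ to be of bounded variation. That transform is a constant multiple of $t^{2r+3}W''(t)$, so (A4) holds.

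Sums over $k$ run over $|k|\le n/2$ unless otherwise indicated, and $c$ denotes a constant that does not depend on $n$ or on the bandwidth. Put

$$\hat y_k=\frac1{\sqrt n}\sum_{j=0}^{n-1}y_je^{-2\pi ijk/n},\qquad f_{kn}=\frac{E\hat y_k}{\sqrt n}=\sum_{s\in\mathbb Z}f_{k+sn},\qquad \zeta_k=|\hat y_k|^2-E|\hat y_k|^2.$$

The estimate $f_n^{(r)}(\cdot\,;\lambda)$ has Fourier coefficients $(2\pi ik)^rW(k/\lambda)\hat y_k/\sqrt n$ for $|k|\le n/2$, and 0 otherwise. The discrete risk of [8] and its estimate are

$$R_n(\lambda)=\frac{(2\pi)^{2r}}n\sum k^{2r}\Big\{n|f_{kn}|^2[1-W(k/\lambda)]^2+\sigma^2W(k/\lambda)^2\Big\}, \tag{2.2}$$

$$\hat R_n(\lambda)=\frac{(2\pi)^{2r}}n\sum k^{2r}\Big\{|\hat y_k|^2[1-W(k/\lambda)]^2+\sigma^2[2W(k/\lambda)-1]\Big\}. \tag{2.3}$$

Because $E|\hat y_k|^2=n|f_{kn}|^2+\sigma^2$,

$$\hat R_n(\lambda)-R_n(\lambda)=\frac{(2\pi)^{2r}}n\sum k^{2r}[1-W(k/\lambda)]^2\zeta_k. \tag{2.4}$$

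Define the positive constants

$$B=\tfrac14S\,W''(0)^2,\qquad V=\sigma^2\int t^{2r}W(t)^2dt,\qquad c_0=\Big(\frac{4B}{(2r+1)V}\Big)^q.$$

Fix $0<a<c_0<b$, let $I_n=[an^q,bn^q]$, and take $n$ large enough that $an^q\ge1$. Let $\lambda_n$ be any measurable minimizer of $\hat R_n$ over $I_n$, and let $\lambda_n^*$ minimize $R_n$ over $I_n$.

## 3. The Rescaled Criterion

Write

$$N=n^q,\qquad t_k=k/N,\qquad h=N/\lambda\in J=[1/b,1/a],$$

and let $\partial$ denote differentiation in $h$. To *rescale* a criterion is to multiply it by $(2\pi)^{-2r}N^4$ and regard it as a function of $h$. Put $p_{kn}=k^{2r+4}|f_{kn}|^2$ for $|k|\le n/2$, and $p_{kn}=0$ otherwise. Since $n=N^{2r+5}$,

$$n|f_{kn}|^2\,t_k^{2r+4}=Np_{kn},\qquad |k|\le n/2. \tag{3.1}$$

By (2.2) and (2.4), $R_n$ rescales to $m_n$ and $\hat R_n$ to $m_n+N^{-1/2}Z_n$, where

$$m_n(h)=\sum p_{kn}\,\phi(t_k,h)^2+\frac{\sigma^2}N\sum t_k^{2r}W(ht_k)^2,\qquad Z_n(h)=\frac1{\sqrt N}\sum G(t_k,h)\zeta_k. \tag{3.2}$$

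Here $G(t,h)=t^{2r}[1-W(ht)]^2=t^{2r+4}\phi(t,h)^2$, and

$$\phi(t,h)=\frac{1-W(ht)}{t^2}=-\int_0^h(h-s)W''(st)\,ds. \tag{3.3}$$

The integral defines $\phi$ at $t=0$, and it shows that $\phi$, $\partial\phi$, and $\partial^2\phi$ are bounded and continuous on $\mathbb R\times J$.

By (A3), $W(t)=O(|t|^{-2r-1})$ and $W'$ vanishes at infinity. Integrating (A4) from infinity gives $W'(t)=O(|t|^{-2r-2})$. Hence, for $h\in J$,

$$|\partial^jW(ht)|\le c(1+|t|)^{-2r-1},\qquad j=0,1,2, \tag{3.4}$$

where the case $j=0$ does not use (A4). Under (A4), the two expressions for $G$ therefore give

$$|\partial^jG(t,h)|\le c\,\gamma(t),\qquad \gamma(t)=\min\{t^{2r+4},(1+|t|)^{-1}\},\qquad j=1,2. \tag{3.5}$$

Next consider the aliasing errors $d_k=f_{kn}-f_k$. For $|k|\le n/2$ and $s\ne0$ we have $|k+sn|\ge|s|n/2$, so the Cauchy–Schwarz inequality gives $|d_k|^2\le cn^{-2r-4}\sum_{s\ne0}p_{k+sn}$. Let $\eta_n^2=\sum_{|l|\ge n/2}p_l$, which tends to 0. Then

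$$\sum|d_k|^2\le cn^{-2r-4}\eta_n^2,\qquad \sum_{k\in\mathbb Z}|p_{kn}-p_k|\le c\,\eta_n. \tag{3.6}$$

The second bound follows by Cauchy–Schwarz, since the first shows that $(\sqrt{p_{kn}})$ is within $c\eta_n$ of $(\sqrt{p_k})$ in $\ell_2$.

Two rules now cover all the deterministic limits we need. If $F$ is continuous on $\mathbb R\times J$ and $h_n\to h$ in $J$, then

$$\sum p_{kn}F(t_k,h_n)\to S\,F(0,h)\qquad\text{if }|F|\le c, \tag{3.7}$$

$$\frac1N\sum F(t_k,h_n)\to\int F(t,h)\,dt\qquad\text{if }|F|\le c(1+|t|)^{-2}. \tag{3.8}$$

Both follow from dominated convergence. In (3.7) we first replace $p_{kn}$ by $p_k$, using (3.6). In (3.8) we view the sum as the integral of a step function and note that $n/N\to\infty$.

## 4. Theoretical Results

Lemma 1 treats the random part of the criterion and Lemma 2 the deterministic part. Theorem 1, Corollary 1, and Theorem 2 correspond to the results with the same numbers in [8]. The proof of Theorem 2 does not use Theorem 1 or Corollary 1, and it may be read directly after the lemmas.

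**LEMMA 1.** *Assume* (A1), *and let $X_n=\sum g_k\zeta_k$, where the real weights $g_k=g_{-k}$ may depend on $n$.*

(i) $EX_n^2\le c\sum g_k^2\,(1+n|f_{kn}|^2)$.

(ii) *If $\sum g_k^2\to\tau>0$, while $\max|g_k|$, $n^{-1}(\sum g_k)^2$, and $\sum n|f_{kn}|^2g_k^2$ tend to* 0, *then $X_n\to\mathcal N(0,2\sigma^4\tau)$ in distribution.*

*Proof.* We have $\sum g_k|\hat y_k|^2=y^TAy$, where $A$ is the symmetric circulant matrix with entries $A_{jl}=n^{-1}\sum g_k\cos(2\pi k(j-l)/n)$. The Fourier basis diagonalizes $A$, with eigenvalues $g_k$, except that for even $n$ the frequencies $\pm n/2$ merge into one eigenvalue $2g_{n/2}$. Thus, with $\mu=Ey$, and with $g_{n/2}=0$ for odd $n$,

$$\operatorname{tr}A=\sum g_k,\qquad \operatorname{tr}A^2=\sum g_k^2+2g_{n/2}^2,\qquad \|A\mu\|^2\le2\sum n|f_{kn}|^2g_k^2.$$

Since the diagonal of $A$ is constant,

$$X_n=T(e)+\frac{\operatorname{tr}A}n\sum_j(e_j^2-\sigma^2)+2\mu^TAe,\qquad T(e)=\sum_{j\ne l}A_{jl}e_je_l. \tag{4.1}$$

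The three terms have mean 0, and their variances are at most $2\sigma^4\operatorname{tr}A^2$, $c(\operatorname{tr}A)^2/n$, and $4\sigma^2\|A\mu\|^2$. As $(\operatorname{tr}A)^2/n\le\operatorname{tr}A^2$, this proves (i). It also shows that only $T(e)$ matters in (ii).

Let $z_0,\ldots,z_{n-1}$ be independent $\mathcal N(0,\sigma^2)$ variables, independent of $e$. The diagonal term is again negligible, so $T(z)=z^TAz-\sigma^2\operatorname{tr}A+o_p(1)$. After an orthogonal change of variables, $z^TAz-\sigma^2\operatorname{tr}A$ is a sum of independent terms $\sigma^2\nu_i(\chi_1^2-1)$, where the $\nu_i$ are the eigenvalues of $A$. Since $\sum\nu_i^2\to\tau$ and $\max|\nu_i|\to0$, Lyapunov's theorem gives $T(z)\to\mathcal N(0,2\sigma^4\tau)$.

Now replace the $e_j$ by the $z_j$ in $T$, one at a time. Step $j$ changes $U_0+e_jU_1$ into $U_0+z_jU_1$, where $(U_0,U_1)$ is independent of $(e_j,z_j)$ and $U_1=2\sum_{l\ne j}A_{jl}x_l$, each $x_l$ being $e_l$ or $z_l$. Every row of $A$ has squared length $n^{-1}\operatorname{tr}A^2$, so

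$$EU_1^4\le c\Big(\sum_lA_{jl}^2\Big)^2\le cn^{-2}.$$

The first two moments of $e_j$ and $z_j$ agree. By Taylor's formula, the step therefore changes $E\exp(isT)$ by at most $c|s|^3E|U_1|^3\le c|s|^3n^{-3/2}$. The total change over the $n$ steps tends to 0 for each $s$, which proves (ii). ∎

**LEMMA 2.** *Assume* (A1)–(A3), *and let $m(h)=Bh^4+Vh^{-2r-1}$.*

(i) *$m_n\to m$ uniformly on $J$. Under* (A4), *also $m_n'\to m'$ and $m_n''\to m''$ uniformly on $J$.*

(ii) *Up to a term free of $h$, $MISE_n$ rescales to $m_n+D_n$, where $D_n$ and $D_n'$ are $O(N^2/n^2)$ uniformly on $J$.*

*Proof.* We have $S\phi(0,h)^2=Bh^4$ and $\sigma^2\int t^{2r}W(ht)^2dt=Vh^{-2r-1}$. Apply (3.7) to $\partial^j[\phi^2]$ and (3.8) to $t^{2r}\partial^j[W(ht)^2]$. The bound required in (3.8) follows from (3.4), and it also permits differentiation under the integral. We obtain $m_n^{(j)}(h_n)\to m^{(j)}(h)$ whenever $h_n\to h$. Since $J$ is compact, this is (i).

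By Parseval's relation, and up to a term free of $\lambda$, $MISE_n$ is (2.2) with $|(1-W)f_{kn}|^2$ replaced by $|(1-W)f_{kn}-d_k|^2$. The cross term rescales to

$$D_n(h)=-2N^2\sum k^{2r+2}\phi(t_k,h)\operatorname{Re}(f_{kn}\bar d_k).$$

Both $|D_n|$ and $|D_n'|$ are at most $cN^2n^r(\sum p_{kn})^{1/2}(\sum|d_k|^2)^{1/2}$, and (3.6) gives (ii). ∎

Note that $m''>0$ on $J$, and that $m'$ vanishes at the interior point $h_0=1/c_0$.

To state the uniform approximation, fix $\alpha>0$ and, following [8], put

$$Q_n(\lambda)=\hat R_n(\lambda)-\frac{(2\pi)^{2r}}n\sum_{\alpha N\le|k|\le n/2}k^{2r}\zeta_k.$$

This criterion has the same minimizers as $\hat R_n$. The next bound improves that of [8] by a factor $(\log4n)^2$.

**THEOREM 1.** *Under* (A1)–(A3), *for all $\varepsilon>0$,*

$$P\Big(\sup_{\lambda\in I_n}n^{4q}|Q_n(\lambda)-R_n(\lambda)|\ge\varepsilon\Big)\le\frac c{\varepsilon^2}\,n^{-q}.$$

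*Proof.* The difference $Q_n-R_n$ rescales to $N^{-1/2}Y_n$, where $Y_n$ is defined like $Z_n$ with $H=G-t^{2r}1_{\{|t|\ge\alpha\}}$ in place of $G$. Let $j=0$ or 1, and let $\tilde v_j$ be the Fourier transform of $v_j=(x^jw)^{(2r+j)}$. For $|t|<\alpha$ we have $|\partial^jH|\le ct^{2r+4}$, and for $|t|\ge\alpha$,

$$|\partial^jH|\le c|t^{2r+j}W^{(j)}(ht)|\le c|\tilde v_j(ht)|.$$

The function $v_j$ is continuous and vanishes outside $[-\frac12,\frac12]$. Hence $\tilde v_j$ is bounded, and Parseval's relation gives $\sum_{k\in\mathbb Z}|\tilde v_j(k/\lambda)|^2=\lambda\int v_j^2$ for $\lambda\ge1$. It follows that $N^{-1}\sum[\partial^jH(t_k,h)]^2\le c$ and that $(\partial^jH)^2\le ct^{2r+4}$. By (3.1) and Lemma 1(i), $EY_n^{(j)}(h)^2\le c$. Therefore

$$E\sup_JY_n^2\le c\,E\int_J(Y_n^2+Y_n'^2)\le c,$$

and Chebyshev's inequality finishes the proof. ∎

**COROLLARY 1.** *Under* (A1)–(A3), *$n^{-q}\lambda_n^*\to c_0$, and $n^{-q}\lambda_n\to c_0$ in probability.*

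*Proof.* The rescaled $R_n$ and $Q_n$ converge uniformly on $J$, the latter in probability, to the continuous function $m$, whose only minimizer is $1/c_0$. ∎

We come to the main result.

**THEOREM 2.** *Under* (A1)–(A4),

$$n^{-q/2}(\lambda_n-\lambda_n^*)\to\mathcal N(0,\rho^2)$$

*in distribution, where*

$$\rho^2=\frac{8c_0\int t^{4r+2}[1-W(t)]^2W'(t)^2\,dt}{(2r+1)^2(2r+5)^2\big(\int t^{2r}W(t)^2\,dt\big)^2}.$$

*The same holds if $\lambda_n^*$ is replaced by a minimizer of $MISE_n$ over $I_n$.*

*Proof.* Put $\hat h_n=N/\lambda_n$ and $h_n^*=N/\lambda_n^*$. By Lemma 2, $h_n^*\to h_0$, and there is a $\kappa>0$ such that, for large $n$, $m_n''\ge\kappa$ on $J$ and $m_n'(h_n^*)=0$.

For $j=1,2$, the variable $Z_n^{(j)}(h)$ has the form of Lemma 1, with $g_k=N^{-1/2}\partial^jG(t_k,h)$. By (3.5), uniformly in $h$,

$$\sum g_k^2\le c,\qquad\max|g_k|\le cN^{-1/2},\qquad\sum|g_k|\le cN^{1/2}\log n=o(\sqrt n).$$

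Since $\gamma^2\le t^{2r+4}\gamma$ and $\gamma(0)=0$, (3.1) and (3.7) also give

$$\sum n|f_{kn}|^2g_k^2\le c\sum p_{kn}\gamma(t_k)\to0.$$

Lemma 1 and (3.8) now yield the only two facts about $Z_n$ that we need:

$$Z_n'(h_n^*)\to\mathcal N(0,2\sigma^4\tau),\qquad L_n^2:=\int_JZ_n''(h)^2\,dh=O_p(1). \tag{4.2}$$

Here $\tau=\int[\partial G(t,h_0)]^2dt$, and the second assertion holds because $EL_n^2\le c$. By Cauchy–Schwarz,

$$|Z_n'(\hat h_n)-Z_n'(h_n^*)|\le L_n|\hat h_n-h_n^*|^{1/2}. \tag{4.3}$$

As $J$ is bounded, this already shows that $Z_n'(\hat h_n)=O_p(1)$.

The criterion $m_n+N^{-1/2}Z_n$ cannot decrease as we move from its minimizer $\hat h_n$ toward $h_n^*$. So, even if $\hat h_n$ is an endpoint of $J$,

$$[m_n'(\hat h_n)+N^{-1/2}Z_n'(\hat h_n)]\,(\hat h_n-h_n^*)\le0.$$

Also $m_n'(\hat h_n)=m_n''(\bar h_n)(\hat h_n-h_n^*)$ for some $\bar h_n$ between $\hat h_n$ and $h_n^*$. Therefore

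$$\kappa|\hat h_n-h_n^*|\le N^{-1/2}|Z_n'(\hat h_n)|. \tag{4.4}$$

Thus $\hat h_n\to h_0$ in probability, and the right side of (4.3) is $o_p(1)$. With probability tending to 1, $\hat h_n$ is interior to $J$ and the derivative of the criterion vanishes there, so that

$$N^{1/2}(\hat h_n-h_n^*)=-\frac{Z_n'(\hat h_n)}{m_n''(\bar h_n)}=-\frac{Z_n'(h_n^*)}{m''(h_0)}+o_p(1).$$

Since $N^{-1/2}(\lambda_n-\lambda_n^*)=-N^{1/2}(\hat h_n-h_n^*)/(\hat h_nh_n^*)$, the normal limit follows from (4.2), with $\rho^2=2\sigma^4\tau/[h_0^2m''(h_0)]^2$. The stated formula results from

$$\tau=4h_0^{-4r-3}\int t^{4r+2}(1-W)^2W'^2\,dt,\qquad m''(h_0)=(2r+1)(2r+5)Vh_0^{-2r-3}.$$

Finally, the argument for (4.4) applies with $D_n$ in place of $N^{-1/2}Z_n$. By Lemma 2(ii), any minimizer of $m_n+D_n$ is within $O(N^2/n^2)$ of $h_n^*$. Hence any minimizer of $MISE_n$ over $I_n$ differs from $\lambda_n^*$ by $O(N^3/n^2)$, which tends to 0. ∎

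## 5. Concluding Remarks

In this section we assume (A1)–(A4).

Suppose that $\sigma^2$ is replaced in (2.3) by an estimate $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$. Apart from a term free of $h$, this adds

$$2(\hat\sigma^2-\sigma^2)N^{-1/2}\sum t_k^{2r}W(ht_k)$$

to $Z_n$. By (3.4), the first two derivatives of the added term are $O_p((N/n)^{1/2}\log n)=o_p(1)$, uniformly on $J$. Both assertions in (4.2) remain true, and so does Theorem 2.

We have centered at the exact minimizer of the risk. This is the centering used in the proof in [8], which takes $R_n'(\lambda_n^*)=0$, although the same symbol is also used there for the first-order approximation to the optimal bandwidth. The two are not always interchangeable. Since $m_n''$ lies between positive constants for large $n$, $c_0n^q$ may replace $\lambda_n^*$ in Theorem 2 exactly when $m_n'(h_0)=o(N^{-1/2})$. Put $\psi(t)=\partial[\phi^2](t,h_0)$. From (3.2), (3.6), and $m'(h_0)=0$,

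$$m_n'(h_0)=-\sum_{k\in\mathbb Z}p_k[\psi(0)-\psi(t_k)]+O(\eta_n)+O(N^{-1}). \tag{5.1}$$

The last term is the error of the Riemann sum for $t^{2r+1}W(h_0t)W'(h_0t)$, a function that is $O(t^{-2})$ and has an integrable derivative. From (3.3) and $W''(t)=-4\pi^2\int x^2w(x)\cos(2\pi tx)\,dx$ we see that

$$0<\psi(0)-\psi(t)\le ct^2,\qquad t\ne0.$$

If $f^{(r+3)}\in L_2$, then $\sum_{k\in\mathbb Z}k^2p_k<\infty$ and $\eta_n=O(n^{-1})$. In that case (5.1) is $O(N^{-1})$, and Theorem 2 also holds with the centering $c_0n^q$.

Suppose instead that $p_k=|k|^{-5/4}$ for $k\ne0$. Then (A2) holds, as does the decay condition $|f_k|^2=o(|k|^{-2r-5})$ of [8]. Here $\eta_n=O(n^{-1/8})=O(N^{-5/8})$, and the terms with $N\le|k|\le2N$ in (5.1) show that $m_n'(h_0)\le-\delta N^{-1/4}$ for some $\delta>0$ and all large $n$. Consequently $n^{-q/2}(\lambda_n-c_0n^q)\to-\infty$ in probability. Without further smoothness, then, the theorem cannot be centered at $c_0n^q$.
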